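# Sample-Adaptive Schedules and the Exact $H^2/K$ Law for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For a discrete target with Shannon entropy $H$, the pathwise KL error of a $K$-step diffusion sampler is known to be $O(H^2/K)$, up to factors that depend on the endpoints of the noise range. We ask whether these factors can be removed. The answer depends on whether the schedule may look at the sample being generated. For fixed schedules, the best constant in front of $1/K$ can be exponential in the entropy, even on the real line. For sample-adaptive schedules, we find the optimal constant for every target of finite Rényi-$1/2$ entropy. It never exceeds $H^2$, and for every such target on the line it tends to exactly $H^2$ as the noise range widens. We then give a step-size controller that attains the optimal rate at finite $K$, up to absolute constants. It makes no extra network calls and needs only an $L^2$-accurate denoiser. The endpoints enter only through a burn-in, which we show is necessary up to a logarithm.

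## 1 Introduction

A diffusion sampler evaluates a denoiser at finitely many noise levels and holds its value fixed in between. The resulting error depends on where those levels lie. For discrete targets, Aghapour, Bayraktar and Zhang [1] bound the pathwise KL error by
$$O\big(H^2\log^2\Lambda\,/K\big),$$
where $\Lambda$ is the ratio of the largest to the smallest signal-to-noise ratio (SNR). They also propose fitting the schedule to the training loss.

The entropy depends only on the probabilities of the codewords. The factor $\log\Lambda$ is the one place where their positions enter, since the SNR range must cover every scale of the codebook. It is natural to ask whether $H^2/K$ holds without this factor.

The training loss is an average over samples, and different samples may need their steps at different noise levels. We show that this averaging is what produces the endpoint factor. Our contributions are the following.

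- **The exact law.** We determine the optimal error of sample-adaptive schedules as $K\to\infty$. It is at most $(1+o(1))H^2/K$. On the line, the optimal constant is the square of the information gained, wherever the codewords are placed (Theorem 1).
- **Failure for fixed schedules.** Every finite probability vector has an embedding in the line for which the best fixed-schedule constant is at least $\frac14(e^{H_{1/2}/2}-1)^2$, where $H_{1/2}$ is the Rényi entropy (Proposition 2).
- **A controller with a finite-step guarantee.** Halving or doubling the step according to the last change in the learned denoiser attains the optimal rate, up to absolute constants, after a burn-in (Theorem 2).
- **Worst-case complexity.** With $n$ the logarithm of the codebook size and $\log\Lambda\ge 3n$, fixed schedules need order $n\log\Lambda/\epsilon$ steps for error $\epsilon$. Adaptive schedules need $n^2/\epsilon+n\log\Lambda$, up to a logarithm in the second term (Corollary 1 gives the parameter range).

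## 2 Related Work

The best entropy-based bounds on the pathwise error of the DDPM update use fixed grids. Reeves and Pfister [2] obtained a bound of order $H\log\Lambda/K$ from the I-MMSE identity, and Aghapour and Bayraktar [3] developed linear-in-entropy bounds for Gaussian mixtures. Wainwright [4] showed that optimized grids are governed by the integral of the square root of the MMSE derivative; see also [5]. That integral is the quantity $\mathcal B$ below. Our constant $\mathcal A$ never exceeds $\mathcal B$ and can be exponentially smaller.

Path-dependent discretization of SDEs is classical. Hofmann, Müller-Gronbach and Ritter [6] and Müller-Gronbach [7] showed that adaptivity replaces an integrated root mean square by the mean of a pathwise integral. Fukasawa [8] treated stochastic integrals along stopping times. The limit in Theorem 1 is an instance of their principle. What we add is its identification with entropy, the guarantee at finite $K$ under score error, and the finite-step lower bounds.

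Adaptive solvers for diffusion models were proposed in [9, 10]. Two recent papers on query complexity [11, 12] select state-dependent steps by estimating the Frobenius norm of the posterior covariance, so that use of the norm precedes ours.

The samplers of [11–14] change the transition itself, and can reach better rates that way. We keep the DDPM update and ask what the schedule alone can achieve. All our lower bounds concern the pathwise KL divergence, the quantity bounded and optimized in [1]. They do not assert a lower bound on the error of the output law.

## 3 Problem Setup

Let $Z\sim p$, where $p$ is supported on a countable set $\mathcal C\subset\mathbb R^d$ with at least two points, and $\mathbb E\|Z\|^2<\infty$. Write $H$ for the Shannon entropy of $p$. The letters $c$ and $C$ denote positive absolute constants.

**Forward process.** Let $X_t$ be Brownian motion started at $Z$. We use the SNR $\gamma=1/t$ as time and put $Y_\gamma=\gamma X_{1/\gamma}$. By time inversion, $Y_\gamma=\gamma Z+W_\gamma$ for a Brownian motion $W$ independent of $Z$. Fix a window $[\gamma_-,\gamma_+]$ with
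$$L:=\log\Lambda=\log(\gamma_+/\gamma_-)\ge1 .$$

**Reverse process.** Let $(\mathcal F_\gamma)$ be the filtration of $Y$. The posterior of $Z$ is
$$\pi_\gamma(z)\propto p(z)\exp\big(\langle z,Y_\gamma\rangle-\gamma\|z\|^2/2\big).$$
Denote its mean by $m_\gamma$ and its covariance by $\Sigma_\gamma$, and set $\sigma_\gamma=\|\Sigma_\gamma\|_F$. The process $\sigma$ is continuous and strictly positive on $(0,\infty)$. The filtering equations [15] are
$$dY_\gamma=m_\gamma\,d\gamma+dB_\gamma,\qquad dm_\gamma=\Sigma_\gamma\,dB_\gamma,\qquad d\pi_\gamma(z)=\pi_\gamma(z)\langle z-m_\gamma,dB_\gamma\rangle,\tag{3.1}$$
where $B$ is an $(\mathcal F_\gamma)$-Brownian motion.

We have $\mathrm{mmse}(\gamma)=\mathbb E\operatorname{tr}\Sigma_\gamma$ and $-\mathrm{mmse}'(\gamma)=\mathbb E\sigma_\gamma^2$. The I-MMSE identity [16] states that $I(Z;Y_\gamma)=\frac12\int_0^\gamma\mathrm{mmse}$. Hence
$$I:=I(Z;Y_{\gamma_+})-I(Z;Y_{\gamma_-})=\frac12\int_{\gamma_-}^{\gamma_+}\mathbb E\operatorname{tr}\Sigma_\gamma\,d\gamma\le H,\qquad \int_0^\infty\gamma\,\mathbb E\sigma_\gamma^2\,d\gamma=2H.\tag{3.2}$$
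As the window increases to $(0,\infty)$, $I$ tends to $H$.

**Approximate reverse process.** A *sample-adaptive schedule* is a sequence $\gamma_-=\tau_0<\dots<\tau_N=\gamma_+$. Each $\tau_{k+1}$ is a function of the states at $\tau_0,\dots,\tau_k$ and of an independent random seed, and $N$ is almost surely finite. A *fixed schedule* is a deterministic one. With $\Delta_k=\tau_{k+1}-\tau_k$ and a learned denoiser $\hat m$, the sampler is
$$\tilde Y_{\tau_{k+1}}=\tilde Y_{\tau_k}+\Delta_k\,\hat m_{\tau_k}(\tilde Y_{\tau_k})+\sqrt{\Delta_k}\,g_k,\qquad g_k\sim\mathcal N(0,I_d).\tag{3.3}$$
This is the frozen-denoiser scheme of [1] in SNR coordinates. As there, it starts from the exact law at $\gamma_-$.

Let $\tilde{\mathbb P}$ be the joint law of the seed and the sampler's states. Let $\mathbb P$ be the corresponding law when the same rule is applied to $Y$. The error is $\mathrm{KL}:=\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})$, which bounds the KL error of the output by data processing. The cost is $\tilde{\mathbb E}N$, the expected number of denoiser calls the sampler makes.

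**Error decomposition.** Write $\mathrm{err}(\gamma)=\|m_\gamma-\hat m_\gamma(Y_\gamma)\|^2$.

**Proposition 1.** *For every sample-adaptive schedule, $\mathrm{KL}=\frac12(\mathcal E_{\rm disc}+\mathcal E_{\rm apx})$, where*
$$\mathcal E_{\rm disc}=\mathbb E\sum_{k<N}\int_{\tau_k}^{\tau_{k+1}}(\tau_{k+1}-\gamma)\,\sigma_\gamma^2\,d\gamma,\qquad \mathcal E_{\rm apx}=\mathbb E\sum_{k<N}\Delta_k\,\mathrm{err}(\tau_k).\tag{3.4}$$
*Moreover, $\mathrm{KL}\ge I^2/(d\,\mathbb EN)$.*

For fixed schedules, (3.4) is the MMSE area formula of [1, 2].

## 4 Main Results

We make the following assumption throughout.

**Assumption 1.** The Rényi entropy $H_{1/2}=2\log\sum_z\sqrt{p(z)}$ is finite.

**Remark 1.** This holds for every finite codebook. It is also implied by the sub-exponential condition of [1], which gives $H\le H_{1/2}\le H+\nu^2/2$.

**Definition 1.** Set
$$\mathcal A=\int_{\gamma_-}^{\gamma_+}\mathbb E\sigma_\gamma\,d\gamma,\qquad \mathcal B=\int_{\gamma_-}^{\gamma_+}\big(\mathbb E\sigma_\gamma^2\big)^{1/2}d\gamma .$$
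For the exact denoiser, let $\mathrm{KL}^{\rm ad}(K)$ and $\mathrm{KL}^{\rm fix}(K)$ be the infimal errors of adaptive and of fixed schedules with cost at most $K$.

By Jensen's inequality, Cauchy–Schwarz and (3.2), $\mathcal A^2\le\mathcal B^2\le2HL$.

**The optimal adaptive error.** A step of length $h$ has error about $h^2\sigma^2/4$, and gains information about $h\operatorname{tr}\Sigma/2$. On the line, the error is therefore the square of the information gained. An adaptive schedule can give every step the same share $I/K$ of the information, which suggests a total error of $I^2/K$.

**Theorem 1.** *We have*
$$\lim_{K\to\infty}K\cdot\mathrm{KL}^{\rm ad}(K)=\frac{\mathcal A^2}{4}\le I^2\le H^2 .$$
*The first inequality is an equality if and only if $\mathcal C$ lies on a line.*

On the line, Proposition 1 shows that no schedule with at most $K$ steps has error below $I^2/K$, for any $K$.

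**What fixed schedules lose.** The corresponding limit for fixed schedules is
$$\lim_{K\to\infty}K\cdot\mathrm{KL}^{\rm fix}(K)=\mathcal B^2/4\tag{4.1}$$
(compare [4, 5]; Appendix C includes the argument). This constant has no polynomial bound in terms of entropy.

**Proposition 2.** *Every probability vector $p_1\ge\dots\ge p_M>0$, $M\ge2$, has an embedding in $\mathbb R$ and a window for which*
$$\mathcal B\ \ge\ \sum_{j\ge2}\sqrt{p_j}\ \ge\ e^{H_{1/2}/2}-1 .$$

For $M$ equally likely points in this embedding, the best fixed constant is at least of order $M$, while the adaptive constant is at most $\log^2M$. So the endpoint factor in [1] cannot be dropped for any choice of fixed grid, including one fitted to the training loss.

**Remark 2.** The ratio $\mathcal A/\mathcal B$ measures how much $\sigma_\gamma$ varies between samples. For a product of many identical independent blocks, it tends to one by the law of large numbers. This is consistent with the experiments in [10], where per-sample adaptivity helps greatly in one dimension and little on images and text.

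## 5 Let the Denoiser Set the Pace!

The schedule behind Theorem 1 uses $\sigma_\gamma$, which involves the Jacobian of the exact denoiser. An $L^2$ bound on the score error does not control that Jacobian. However, by (3.1), the change in the denoiser over a step of length $h$ has mean square about $h\sigma^2$, and the sampler has already computed this change.

Adaptivity raises a second difficulty: the rule might choose precisely those noise levels at which the network errs on the current sample. We prevent this by jittering each step. Accuracy is measured by
$$\varepsilon_{\rm sc}^2=\gamma_-\,\mathbb E\,\mathrm{err}(\gamma_-)+\int_{\gamma_-}^{\gamma_+}\mathbb E\,\mathrm{err}(\gamma)\,d\gamma .$$

**The controller.** Its parameters are $\epsilon\in(0,\frac12]$, $K$ and $\ell$, together with a small absolute constant $\theta$ fixed in Appendix E. Set
$$\kappa_+=\theta/\ell,\qquad \kappa_-=2^{-\lceil\log_2(1/\epsilon)\rceil}\kappa_+,\qquad\kappa_0=\kappa_- .$$
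For $k=0,1,\dots$ do the following.

1. Put $h_k=\kappa_k\tau_k$, and draw $U_k$ uniformly from $[\frac23,1]$.
2. Apply (3.3) with $\tau_{k+1}=\min(\tau_k+U_kh_k,\gamma_+)$. Stop if $\tau_{k+1}=\gamma_+$.
3. Evaluate the denoiser at the new state. If
$$h_k\big\|\hat m_{\tau_{k+1}}(\tilde Y_{\tau_{k+1}})-\hat m_{\tau_k}(\tilde Y_{\tau_k})\big\|^2>\epsilon/K,$$
set $\kappa_{k+1}=\max(\kappa_k/2,\kappa_-)$. Otherwise set $\kappa_{k+1}=\min(2\kappa_k,\kappa_+)$.

No step is rejected, and the evaluation in step 3 is the one that the next update needs.

**Theorem 2.** *Suppose that $\varepsilon_{\rm sc}^2\le\epsilon$, that $\ell\ge32\big(H_{1/2}+\log(L/\epsilon)\big)$, and that*
$$K\ \ge\ \mathcal A^2/\epsilon+\ell L .$$
*Then the controller satisfies $\mathrm{KL}\le C\epsilon$ and $\tilde{\mathbb E}N\le CK$.*

Since $\mathcal A\le2H$, the cost of reaching error $O(\epsilon)$ is
$$O\Big(\frac{H^2}{\epsilon}+L\Big(H_{1/2}+\log\frac L\epsilon\Big)\Big).$$
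Since also $\mathcal A\le\mathcal B$, the leading term is never worse than that of the best fixed schedule, up to an absolute constant. By Theorem 1, it is optimal up to such a constant for each individual target.

## 6 Examples

### 6.1 Orthogonal codebooks

Adaptivity can help a great deal even in a narrow window. The next bound covers one-hot embeddings.

**Proposition 3.** *If $\mathcal C$ consists of $M\ge3$ pairwise orthogonal vectors, one of which may be zero, then for every $p$,*
$$\mathcal A\le C\log(2+L\log M).$$

### 6.2 A codebook for which the burn-in is necessary

Let $n=\log M$. Let $Z=0$ with probability $\frac12$, and otherwise let $Z$ be uniform on the vectors
$$z_u=a_ue_u,\qquad a_u^2=\frac{2n}{\gamma_-}\,e^{-uL/M},\qquad u=1,\dots,M,\tag{6.1}$$
where $e_u$ is the standard basis of $\mathbb R^M$. Both $H$ and $H_{1/2}$ are of order $n$. A nonzero codeword becomes recognizable abruptly, at an SNR that is hard to predict from the earlier trajectory.

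**Theorem 3.** *Let $n\ge C$ and $1\le L\le e^{cn}$. For the target (6.1) and any denoiser:*

*(a) every fixed schedule with $K$ steps has $\mathrm{KL}\ge c\,nL/K$;*

*(b) every adaptive schedule with $\mathrm{KL}\le1/200$ has $\tilde{\mathbb E}N\ge c\,nL/\log(nL)$.*

By Theorem 2 and Proposition 3, for $\epsilon\ge1/M$ the controller needs $O(nL+\log^2(nL)/\epsilon)$ steps on this target. Every fixed schedule needs $\Omega(nL/\epsilon)$. For example, at $L=1$ and $\epsilon=1/n$, the two counts are $O(n\log^2n)$ and $\Omega(n^2)$.

**Corollary 1.** *Let $n=\log M\ge C$, $3n\le L\le e^{cn}$ and $1/M\le\epsilon\le1/200$. Let $K^{\rm fix}$ and $K^{\rm ad}$ be the least costs of reaching $\mathrm{KL}\le\epsilon$ with the exact denoiser, maximized over targets with at most $M+1$ atoms in any dimension. Then*
$$c\,\frac{nL}{\epsilon}\le K^{\rm fix}\le C\,\frac{nL}{\epsilon},\qquad c\Big(\frac{n^2}{\epsilon}+\frac{nL}{\log(nL)}\Big)\le K^{\rm ad}\le C\Big(\frac{n^2}{\epsilon}+nL\Big).$$

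## 7 Future work

A factor $\log(nL)$ remains between the two bounds on the burn-in. We also do not know whether Theorem 2 holds with $H$ in place of $H_{1/2}$, or how much adaptivity improves the error of the output law itself. Finally, Remark 2 suggests that long token sequences would need a separate adaptive clock for each token.

## A Proof of Proposition 1

Condition on the seed and the past at $\tau=\tau_k$, and write $\Delta=\Delta_k$ and $V=\operatorname{tr}\Sigma_\tau$. The true increment has law $\sum_z\pi_\tau(z)\mathcal N(\Delta z,\Delta I_d)$. Let $i_k$ be its conditional mutual information with $Z$. Its divergence from the sampler's Gaussian increment is
$$\tfrac\Delta2\big(V+\mathrm{err}(\tau)\big)-i_k .$$
Apply I-MMSE and (3.1) to the prior $\pi_\tau$. This gives
$$\tfrac\Delta2V-i_k=\frac12\int_0^\Delta\mathbb E_\tau\|m_{\tau+s}-m_\tau\|^2ds=\frac12\int_0^\Delta(\Delta-s)\,\mathbb E_\tau\sigma_{\tau+s}^2\,ds .\tag{A.1}$$
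The chain rule for KL yields (3.4).

The Gaussian capacity bound gives $i_k\le\frac d2\log(1+\Delta V/d)$. Hence the left side of (A.1) is at least $i_k^2/d$, and
$$\mathrm{KL}\ge\frac1d\,\mathbb E\sum_{k<N}i_k^2 .\tag{A.2}$$
Since $\mathbb E\sum_{k<N}i_k=I$, Cauchy–Schwarz finishes the proof. ∎

We also record a change of measure. If $0\le F\le F_{\max}$, then
$$\big|(\mathbb EF)^{1/2}-(\tilde{\mathbb E}F)^{1/2}\big|\le(F_{\max}\,\mathrm{KL})^{1/2}.\tag{A.3}$$
This follows from the triangle inequality in $L^2$ and the bound $\int(\sqrt{d\mathbb P}-\sqrt{d\tilde{\mathbb P}})^2\le\mathrm{KL}$.

## B Stability of the Posterior Covariance

The first lemma makes the Rényi tail bound of [1] uniform in the SNR, which allows its use at random times.

**Lemma 1.** *The variable $\xi=\sup_{\gamma>0}\gamma\|Z-m_\gamma\|^2$ satisfies $\mathbb Ee^{\xi/16}\le3e^{H_{1/2}}$.*

*Proof.* Condition on $Z=z$, and let $v=z'-z$ for $z'\in\mathcal C$. Since $\pi_\gamma(z')\le(\pi_\gamma(z')/\pi_\gamma(z))^{1/2}$,
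$$\pi_\gamma(z')e^{\gamma\|v\|^2/16}\le\sqrt{\frac{p(z')}{p(z)}}\,\exp\Big(\frac12\sup_{s\ge0}\big[\langle v,W_s\rangle-\tfrac38s\|v\|^2\big]\Big).$$
For $v\ne0$, the supremum is exponentially distributed with rate $3/4$. So the last factor has mean at most $3$. By Jensen's inequality,
$$e^{\gamma\|z-m_\gamma\|^2/16}\le\sum_{z'}\pi_\gamma(z')e^{\gamma\|z'-z\|^2/16}.$$
Take the supremum over $\gamma$, take expectations, and average over $z$. The result is at most $3\sum_{z,z'}\sqrt{p(z)p(z')}=3e^{H_{1/2}}$. ∎

**Lemma 2.** *Let $\tau>0$ be a finite stopping time, and let $\rho>0$ be known at time $\tau$. Put*
$$q=\mathbb E_\tau\big[\|Z-m_\tau\|^4;\ \|Z-m_\tau\|^2>\rho\big].$$
*For $0\le s\le1/\rho$,*
$$\mathbb E_\tau\|\Sigma_{\tau+s}-\Sigma_\tau\|_F^2\le C\big(s\rho\,\sigma_\tau^2+q\big).$$

*Proof.* Restart time at $\tau$ and translate so that $m_0=0$. Write $\pi,\Sigma,\sigma$ for the initial values, and $V=\operatorname{tr}\Sigma$. The matrix $S_s=\sum_z\pi_s(z)zz^\top$ is a martingale with $S_0=\Sigma$ and $0\preceq\Sigma_s\preceq S_s$.

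Suppose first that $V>2\rho$. Then $\mathbb E[\|Z\|^2;\|Z\|^2>\rho]\ge V/2$, so $q\ge V^2/4$. It follows that $\mathbb E\|Z\|^4\le\rho V+q\le3q$. Both $\sigma^2$ and $\mathbb E\sigma_s^2$ are at most $\mathbb E\|Z\|^4$, which proves the claim in this case.

Now suppose that $V\le2\rho$. Let $f_z(y)=\exp(\langle z,y\rangle-s\|z\|^2/2)$. By Jensen's inequality, $\sum_z\pi(z)f_z\ge e^{-sV/2}$. Therefore
$$\mathbb E\,\pi_s(z)\pi_s(z')=\pi(z)\pi(z')\,\mathbb E_{y\sim\mathcal N(0,sI_d)}\frac{f_zf_{z'}}{\sum_x\pi(x)f_x}\le\pi(z)\pi(z')\,e^{sV/2+s\langle z,z'\rangle}.$$
Split $S_s=S_s'+S_s''$ into the terms with $\|z\|^2\le\rho$ and the rest. Both parts are martingales. We have
$$\|S_s'\|_F^2=\sum_{\|z\|^2,\|z'\|^2\le\rho}\pi_s(z)\pi_s(z')\langle z,z'\rangle^2,$$
so $\mathbb E\|S_s'-S_0'\|_F^2\le(e^{2s\rho}-1)\sigma^2$. By Jensen's inequality, $\mathbb E\|S_s''-S_0''\|_F^2\le\mathbb E\|S_s''\|_F^2\le q$. Hence
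$$D:=\mathbb E\|S_s-S_0\|_F^2\le14s\rho\,\sigma^2+2q .$$

For $r\le s$ we have $\mathbb E\sigma_r^2\le\mathbb E\|S_r\|_F^2\le\sigma^2+D$. So (3.1) gives $\mathbb E\|m_s\|^2\le s(\sigma^2+D)$. Finally, $\mathbb E\Sigma_s=\Sigma-\mathbb E\,m_sm_s^\top$, and thus
$$\mathbb E\|\Sigma_s-\Sigma\|_F^2=\mathbb E\sigma_s^2-\sigma^2+2\,\mathbb E\,m_s^\top\Sigma m_s\le D+4s\rho(\sigma^2+D).\qquad∎$$

We apply the lemmas to schedules with nominal steps $h_k=\kappa_k\tau_k$, where $\kappa_k\le\theta/\ell\le1$ and $\theta\le1$. In these schedules, every step but the last has length in $[\frac23h_k,h_k]$. Such a step increases $\log\tau$ by at least $\kappa_k/2$, so
$$\sum_{k<N}\kappa_k\le3L .\tag{B.1}$$
Let $q_k$ be the quantity $q$ of Lemma 2 at $\tau_k$, with $\rho=\ell/\tau_k$, and put $b_k=h_k^2q_k$. Write $\mathbb E_k$ for expectation given the past at $\tau_k$. For $0\le s\le h_k$,
$$\mathbb E_k\|\Sigma_{\tau_k+s}-\Sigma_{\tau_k}\|_F^2\le C\big(\theta\sigma_{\tau_k}^2+q_k\big).\tag{B.2}$$
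Also $b_k\le\kappa_k\,\mathbb E_k[\xi^2;\xi>\ell]$. By (B.1) and Lemma 1,
$$\mathbb E\sum_{k<N}b_k\le3L\,\mathbb E[\xi^2;\xi>\ell]\le CL\,e^{H_{1/2}-\ell/32}.\tag{B.3}$$

## C Proof of Theorem 1

**Comparison with entropy.** We have $\sigma_\gamma\le\operatorname{tr}\Sigma_\gamma$, with equality exactly when $\Sigma_\gamma$ has rank one. The posterior has full support, so this rank is the affine dimension of $\mathcal C$. By (3.2), $\mathcal A\le2I$, with equality exactly when $\mathcal C$ lies on a line.

**Lower bound.** Take schedules with cost at most $K\to\infty$ and with $K\cdot\mathrm{KL}$ bounded. Put $F=\min(N,K^{3/2})$. By (A.3), $\mathbb EF\le(1+o(1))K$. In particular, $\mathbb P(N>K^{3/2})\to0$.

Let $\underline\sigma_k$ be the minimum of $\sigma$ on $[\tau_k,\tau_{k+1}]$, and set
$$R=\sum_{k<N}\Delta_k\underline\sigma_k,\qquad G=\sum_{k<N}\Delta_k^2\underline\sigma_k^2 .$$
By (3.4), $\mathbb EG\le4\,\mathrm{KL}\to0$. Since $\sigma$ is continuous and positive on the window, the mesh tends to zero in probability. Hence $R\to\int_{\gamma_-}^{\gamma_+}\sigma_\gamma\,d\gamma$ in probability. Using $R^2\le NG$, Fatou's lemma and Cauchy–Schwarz, we get
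$$\mathcal A\le\liminf\mathbb E[R;N\le K^{3/2}]\le\liminf(\mathbb EF\cdot\mathbb EG)^{1/2}\le\liminf(4K\cdot\mathrm{KL})^{1/2}.$$

**Upper bound.** Let $\eta\downarrow0$. Take $h_k$ to be $\eta/\sigma_{\tau_k}$ clipped to $[\eta^{3/2}\tau_k,\eta^{1/2}\tau_k]$, and let $\tau_{k+1}=\min(\tau_k+h_k,\gamma_+)$. Use Appendix B with $\theta=\eta^{1/4}$ and $\ell=\eta^{-1/4}$. Then (B.3) is smaller than every power of $\eta$.

Put $x_k=\Delta_k\sigma_{\tau_k}$. We have
$$\mathbb E_k\sigma_{\tau_k+s}\ge\|\mathbb E_k\Sigma_{\tau_k+s}\|_F\ge\sigma_{\tau_k}-\mathbb E_k\|m_{\tau_k+s}-m_{\tau_k}\|^2 .$$
Integrating over the steps and using (A.1) gives
$$\mathbb E\sum_{k<N}x_k\le\mathcal A+\mathcal E_{\rm disc}.\tag{C.1}$$
By (3.2) and (3.4), $\mathcal E_{\rm disc}\le2H\eta^{1/2}=o(1)$. For the same reason, the steps at the lower clip contribute at most $2H\eta^{3/2}$.

Every other step has $x_k\le\eta$. By (B.2), its conditional contribution is at most
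$$\tfrac12(1+C\sqrt\theta)\,x_k^2+C\theta^{-1/2}b_k .$$
Together with (C.1), this gives $\mathrm{KL}\le(1+o(1))\,\eta\mathcal A/4$.

A step with $x_k<\eta$ is either at the upper clip or the last one. By (B.1) there are $O(\eta^{-1/2})$ such steps. So (C.1) gives $\mathbb EN\le(1+o(1))\mathcal A/\eta$. Since $N\le3L\eta^{-3/2}$, (A.3) gives the same bound for $\tilde{\mathbb E}N$. Choose $\eta=(1+\zeta)\mathcal A/K$, let $K\to\infty$, and then let $\zeta\downarrow0$. ∎

**Fixed schedules.** Here (3.4) involves only $\bar\sigma_\gamma=(\mathbb E\sigma_\gamma^2)^{1/2}$. This function is positive, and it is continuous by Lemma 1 and dominated convergence. The same Riemann-sum argument gives the lower bound in (4.1). The grid that divides $\int\bar\sigma$ into equal parts attains it.

## D Proof of Proposition 2

Place the atoms at $z_1=0$ and $z_j=R^j$ for $j\ge2$. Fix $j\ge2$ and let $P_j=p_1+\dots+p_j$. Consider $Z/R^j$ at SNR $t$, which corresponds to $\gamma=tR^{-2j}$.

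As $R\to\infty$, the atoms below $j$ merge at $0$ and those above $j$ escape to infinity. On $\{Z\le z_j\}$, with the Gaussian noise held fixed, the posterior variance converges to that of the prior on $\{0,1\}$ with mass $p_j/P_j\le\frac12$ at $1$. Let $y_t$ be the posterior probability of $1$ in that problem. By Fatou's lemma,
$$\liminf_{R\to\infty}R^{-4j}\,\mathbb E\sigma^2_{tR^{-2j}}\ge f_j(t):=P_j\,\mathbb E\big[y_t^2(1-y_t)^2\big].$$

The expectation is the negative derivative of the two-point MMSE. Hence $\int_0^\infty f_j=p_j(1-p_j/P_j)\ge p_j/2$. Since $y(1-y)^2\le\frac4{27}$, we also have $f_j\le\frac4{27}p_j$. Therefore
$$\int_0^\infty\sqrt{f_j}\,dt\ge\frac{\int f_j}{\sup\sqrt{f_j}}\ge\frac{\sqrt{27}}4\sqrt{p_j}>\sqrt{p_j}.$$
Choose a compact interval of $t$ in $(0,\infty)$ on which the strict inequality persists for every $j$. For large $R$, the corresponding intervals of $\gamma$ are disjoint. Take a window containing them all and apply Fatou's lemma once more. ∎

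## E Proof of Theorem 2

We work under $\mathbb P$ until the final step. Put $\eta^2=\epsilon/K$ and $x_k=h_k\sigma_{\tau_k}$. The expectation $\mathbb E_k$ conditions on $\mathcal F_{\tau_k}$ and $U_0,\dots,U_{k-1}$. When $k+1<N$, call step $k$ an *alarm* if the threshold is exceeded, and *quiet* otherwise. Note that $\kappa_+\le0.1$ and $h_k/2\le h_{k+1}\le4h_k$.

**Step 1: score errors.** Let $J_k=[\tau_k+\frac23h_k,\ \tau_k+h_k]$. The left endpoint of $J_{k+1}$ is at least $\tau_k+\frac23h_k+\frac13h_k$. So these intervals have disjoint interiors.

Given the whole path $Y$ and $U_0,\dots,U_{k-1}$, the point $\tau_k+U_kh_k$ is uniform on $J_k$. Hence
$$\mathbb E\sum_{k+1<N}h_k\,\mathrm{err}(\tau_{k+1})\le3\varepsilon_{\rm sc}^2,\qquad \mathcal E_{\rm apx}\le\mathbb E\sum_{k<N}h_k\,\mathrm{err}(\tau_k)\le12\varepsilon_{\rm sc}^2 .$$
Define
$$r_k=b_k+h_k\,\mathrm{err}(\tau_k)+h_k\,\mathbb E_k[\mathrm{err}(\tau_{k+1});k+1<N].$$
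By (B.3) and the choice of $\ell$,
$$\mathbb E\sum_{k<N}r_k\le C\epsilon .\tag{E.1}$$

**Step 2: the test statistic.** On $\{k+1<N\}$, write the change of the learned denoiser as
$$\sqrt{h_k}\,(\hat m_{\tau_{k+1}}-\hat m_{\tau_k})=G_k+R_k,\qquad G_k=\sqrt{h_k}\,\Sigma_{\tau_k}\big(B_{\tau_k+U_kh_k}-B_{\tau_k}\big).$$
Set $R_k=0$ off that event. By (3.1), Itô's isometry and (B.2),
$$\mathbb E_k\|G_k\|^2\le x_k^2,\qquad\mathbb E_k\|R_k\|^2\le C(\theta x_k^2+r_k).\tag{E.2}$$
Given $U_k$, the vector $G_k$ is centered Gaussian with total variance at least $\frac23x_k^2$. So $\mathbb E_ke^{-t\|G_k\|^2}\le(1+\frac43tx_k^2)^{-1/2}$. Taking $t=(\zeta x_k)^{-2}$ gives
$$\mathbb P_k(\|G_k\|\le\zeta x_k)\le3\zeta\qquad(\zeta>0).\tag{E.3}$$

For small $\theta$, (B.2) also gives $x_k\le2h_k\,\mathbb E_k\sigma_{\tau_k+s}+C\sqrt{b_k}$ for all $s\le h_k$. Averaging over $s\le\frac23h_k$ yields
$$x_k\le3A_k+C\sqrt{b_k},\qquad A_k:=\mathbb E_k\int_{\tau_k}^{\tau_k+2h_k/3}\sigma_\gamma\,d\gamma .\tag{E.4}$$
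The intervals in (E.4) have disjoint interiors.

**Step 3: the number of steps.** By (E.2), (E.4) and Markov's inequality,
$$\mathbb P_k(\text{alarm})\le\min\big\{1,\ C(A_k^2+r_k)/\eta^2\big\}\le C\big(A_k/\eta+r_k/\eta^2\big).$$
An alarm is possible only if the interval in (E.4) lies in the window. So the expected number of alarms is at most $C(\mathcal A/\eta+\epsilon/\eta^2)\le CK$.

A quiet step either doubles $\kappa$ or has $\kappa_k=\kappa_+$. The number of doublings is at most the number of alarms plus $\lceil\log_2(1/\epsilon)\rceil\le\ell$. By (B.1), at most $3\ell L/\theta$ steps have $\kappa_k=\kappa_+$. Once $\theta$ is fixed, this gives
$$\mathbb EN\le CK .\tag{E.5}$$

**Step 4: the discretization error.** Let $\mathcal X=\mathbb E\sum_{k<N}x_k^2$. It is finite because $N$ is bounded and $x_k\le\mathbb E_k\xi$.

First consider the steps with $\kappa_k=\kappa_-$, which include $k=0$. Cauchy–Schwarz gives $A_k^2\le\kappa_k\,\mathbb E_k\int\gamma\sigma_\gamma^2\,d\gamma$, where the integral is over the interval in (E.4). By (3.2) and (E.1), these steps contribute at most $C(\kappa_-H+\epsilon)\le C\epsilon$ to $\mathcal X$.

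Next suppose that $k+1<N$ and $\kappa_{k+1}>\kappa_-$. After an alarm, $h_{k+1}\le0.55h_k$. After a quiet step, $h_{k+1}\le2.2h_k$. Hence
$$x_{k+1}^2\le0.7x_k^2+10x_k^2\mathbf 1_{\rm quiet}+10h_k^2\|\Sigma_{\tau_{k+1}}-\Sigma_{\tau_k}\|_F^2 .$$
On a quiet step, either $\|G_k\|\le\zeta x_k$ or $\zeta x_k\le\eta+\|R_k\|$. By (E.3),
$$\mathbb E_k[x_k^2\mathbf 1_{\rm quiet}]\le3\zeta x_k^2+2\zeta^{-2}\big(\eta^2+\mathbb E_k\|R_k\|^2\big).$$
Take $\zeta=1/300$. Using (B.2) and (E.2), fix $\theta$ so small that
$$\mathbb E_k\big[x_{k+1}^2;\ k+1<N,\ \kappa_{k+1}>\kappa_-\big]\le0.9x_k^2+C(\eta^2+r_k).$$
Summing over $k$ gives $\mathcal X\le0.9\mathcal X+C(\eta^2\,\mathbb EN+\epsilon)$. So $\mathcal X\le C\epsilon$ by (E.5).

By (3.4) and (B.2), $\mathcal E_{\rm disc}\le C\,\mathbb E\sum_{k<N}(x_k^2+b_k)\le C\epsilon$. Together with Step 1, this proves $\mathrm{KL}\le C\epsilon$.

**Step 5: the sampler's cost.** By (B.1), $N\le3L/\kappa_-\le C\ell L/\epsilon$ on every path. So (A.3) gives
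$$\tilde{\mathbb E}N\le2\,\mathbb EN+C(\ell L/\epsilon)\,\mathrm{KL}\le CK.\qquad∎$$

## F Proof of Proposition 3

Write $a_u=\|z_u\|$, $\pi_u=\pi_\gamma(z_u)$ and $\beta_u=a_u^2\pi_u(1-\pi_u)$. In the basis of the codewords, $\Sigma_\gamma$ has diagonal entries $\beta_u$ and off-diagonal entries $-a_ua_v\pi_u\pi_v$. Using $2a_u^2a_v^2\le a_u^4+a_v^4$ and $\sum_{v\ne u}\pi_v^2\le(1-\pi_u)^2$, we get
$$\sum_u\beta_u^2\le\sigma_\gamma^2\le2\sum_u\beta_u^2 .\tag{F.1}$$
We split the sum at a threshold $\alpha\in(0,1)$ on $\pi_u$.

By (3.1), $d\langle\pi_u\rangle\ge\pi_u(1-\pi_u)\beta_u\,d\gamma$. The martingale $\pi_u$ takes values in $[0,1]$. So by Tanaka's formula, its expected total local time at $x$ is at most $2p_u(1-x)$. The occupation formula gives
$$\sum_u\mathbb E\int_0^\infty\beta_u\mathbf 1_{\{\pi_u>\alpha\}}\,d\gamma\le\sum_u\int_\alpha^1\frac{2p_u(1-x)}{x(1-x)}\,dx=2\log\frac1\alpha .$$

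For the other terms, we use the Bhattacharyya bound from [1, Appendix C]: for $u\ne v$,
$$\mathbb E\,\pi_u\pi_v\le\tfrac12\sqrt{p_up_v}\,e^{-\gamma\|z_u-z_v\|^2/8}.$$
Since $\|z_u-z_v\|\ge a_u$, it follows that
$$\mathbb E\,\pi_u(1-\pi_u)\le\min\big\{p_u,Me^{-\gamma a_u^2/8}\big\}\le(p_u+M^{-1})\min\big\{1,M^2e^{-\gamma a_u^2/8}\big\}.$$
On $\{\pi_u\le\alpha\}$ we have $\beta_u^2\le\alpha a_u^4\pi_u(1-\pi_u)$. Consequently
$$\int_0^\infty\gamma\,\mathbb E\sum_u\beta_u^2\mathbf 1_{\{\pi_u\le\alpha\}}\,d\gamma\le C\alpha\log^2M .$$
By (F.1) and Cauchy–Schwarz, $\mathcal A\le C\log(1/\alpha)+C\sqrt{\alpha L}\log M$. Take $\alpha=(2+L\log M)^{-2}$. ∎

## G Proofs of Theorem 3 and Corollary 1

Let $\mathbb Q$ be the law of the true process and the seed given $Z=0$, so that $\mathbb P\ge\mathbb Q/2$. Under $\mathbb Q$, the processes
$$\lambda_u(\gamma)=M^{-1}\exp\big(\langle z_u,Y_\gamma\rangle-\gamma a_u^2/2\big)$$
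are independent martingales with mean $1/M$. The posterior weights are $\pi_u=\lambda_u/(1+\sum_v\lambda_v)$.

Set $w=2\log(nL)/n$, which is at most $0.1$ under the hypotheses, and write $\gamma'=(1-w)\gamma$. The next lemma says that the past at $\gamma'$ typically cannot rule out a sudden change at $\gamma$.

**Lemma 3.** *For each $\gamma$ in the window, with $\mathbb Q$-probability at least $0.8$,*
$$\mathbb E_{\mathbb Q}[\gamma^2\sigma_\gamma^2\mid\mathcal F_{\gamma'}]\ge c\,n/L .$$

*Proof.* Put $s_u=\gamma a_u^2$ and $S=\{u:|s_u-2n|\le\sqrt n\}$. The numbers $\log s_u$ have spacing $L/M$, so (6.1) gives $|S|\ge cM/(L\sqrt n)$.

For $u\in S$, the density of $\log\lambda_u(\gamma)$ at $y\in[0,\log2]$ is
$$(2\pi s_u)^{-1/2}\,e^{-(y+n)}\,e^{-(y+n-s_u/2)^2/(2s_u)}\ge\frac c{M\sqrt n}.$$
Given this value, $\log\lambda_u(\gamma')$ is Gaussian with mean $(1-w)y-wn$. So with conditional probability at least $\frac12$, we have $\lambda_u(\gamma')\le\alpha$, where $\alpha=2e^{-wn}=2/(nL)^2$.

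Define
$$g_u=\mathbf 1_{\{\lambda_u(\gamma')\le\alpha\}}\,\mathbb Q\big(\lambda_u(\gamma)\in[1,2]\mid\mathcal F_{\gamma'}\big).$$
These variables are independent, and they lie in $[0,\alpha]$ by Markov's inequality. Their sum over $S$ has mean $\mu\ge c/(nL)$. By Chebyshev's inequality, the sum is at least $\mu/2$ except with probability $4\alpha/\mu\le0.1$. Also, $\sum_v\lambda_v(\gamma')\le10$ except with probability $0.1$.

Suppose both events hold, and condition on $\mathcal F_{\gamma'}$. For each $u\in S$, the event $\sum_{v\ne u}\lambda_v(\gamma)\le20$ has probability at least $\frac12$ and is independent of $\lambda_u(\gamma)$. If it occurs together with $\lambda_u(\gamma)\in[1,2]$, then $\pi_u\in[\frac1{23},\frac23]$, and so $\gamma\beta_u\ge cn$. By (F.1), the conditional expectation in the lemma is at least $cn^2\sum_{u\in S}g_u\ge cn/L$. ∎

**Proof of Theorem 3(a).** Lemma 3 gives $\mathbb E\sigma_\gamma^2\ge cn/(L\gamma^2)$ on the window. Since $\int_a^b(b-\gamma)\gamma^{-2}d\gamma\ge\frac12\log^2(b/a)$, equation (3.4) yields
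$$\mathrm{KL}\ge\frac{cn}L\sum_{k<K}\log^2\frac{\tau_{k+1}}{\tau_k}\ge\frac{cnL}K.\qquad∎$$

**Proof of Theorem 3(b).** Let $K=\tilde{\mathbb E}N$. Markov's and Pinsker's inequalities give
$$\mathbb P(N>20K)\le0.05+0.05=0.1 .\tag{G.1}$$
Hence $\mathbb Q(N>20K)\le0.2$.

Let $\Omega_\gamma$ be the event that no grid point lies in $(\gamma',(1+w)\gamma]$. It is determined by the seed and $\mathcal F_{\gamma'}$, because each grid point is chosen at the preceding one. On $\Omega_\gamma$, the next grid point after $\gamma$ is at distance at least $w\gamma$. By (3.4) and Lemma 3,
$$\mathrm{KL}\ge\frac{c\,wn}L\int_{\gamma_-}^{\gamma_+}\big(\mathbb Q(\Omega_\gamma)-0.2\big)\frac{d\gamma}\gamma .$$

Each grid point rules out $\Omega_\gamma$ on a set of $\log\gamma$ of length at most $3w$. Therefore
$$\int_{\gamma_-}^{\gamma_+}\mathbb Q(\Omega_\gamma^c)\frac{d\gamma}\gamma\le0.2L+3w(20K+1)\le0.2L+63wK .$$
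If $63wK\le0.1L$, then $\mathrm{KL}\ge c\log(nL)$. For large $n$ this contradicts $\mathrm{KL}\le1/200$. Thus $K\ge L/(630w)$. ∎

**Proof of Corollary 1.** By (3.2) and (3.4), a geometric grid with ratio $1+\kappa$ has $\mathrm{KL}\le\kappa H$. Together with Theorem 3(a), this proves the bounds on $K^{\rm fix}$. The upper bound on $K^{\rm ad}$ is Theorem 2, applied with $\epsilon/C$ and $\ell=O(n)$. The term $nL/\log(nL)$ in the lower bound is Theorem 3(b).

For the remaining term, let $Z$ be uniform on $\{a,2a,\dots,Ma\}\subset\mathbb R$, with $\gamma_-a^2M^2=1$. Then $I(Z;Y_{\gamma_-})\le\frac12$. Since $L\ge3n$, we have $\gamma_+a^2\ge M$. Fano's inequality then gives $H(Z\mid Y_{\gamma_+})\le1$.

Consider a schedule with cost $K$ and $\mathrm{KL}\le\epsilon$, and put $N'=\min(N,\lfloor20K\rfloor)$. The argument for (G.1) applies to this target too. Each $i_k$ is the conditional expected decrease of the posterior entropy, and that entropy is always at most $n$. Hence
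$$\mathbb E\sum_{k<N'}i_k\ge n-\tfrac32-0.1n\ge n/2 .$$
By (A.2) and Cauchy–Schwarz, $\epsilon\ge n^2/(80K)$. ∎
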